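# Learning with Scattered Hard Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard cases, whose labels are coin flips, can bias the voted perceptron when an adversary decides where they lie. Scattered at random, they amount to random classification noise, which the algorithm is commonly believed to tolerate. We show that it does not, at any noise rate, even on uniformly distributed Boolean data. For a suitable linear target, a portion $\gamma$ of scattered hard cases leaves it wrong on a portion $\gamma^{O(1/\log\log(1/\gamma))}$ of the easy instances, however large the dataset. This exceeds every fixed power of $\gamma$. Relative to the weight of the target, it is essentially as much harm as the worst placement can do. The proof covers the exact dynamics of the algorithm. The same lower bound holds for the averaged perceptron and for minimizers of hinge, logistic and exponential loss.

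## 1 Introduction

Work on annotated data usually separates a benign kind of noise from a harmful one. Random classification noise (Angluin and Laird, 1988) is taken to be benign. The harmful kind is exemplified by the model of Beigman and Beigman Klebanov (2009), in which **easy** instances are labeled correctly and **hard** ones by a coin flip. They study the **hard case bias** $\tau$, the portion of easy test instances that a learner gets wrong because of hard training instances. They place the hard cases far on one side of the separating plane and argue, for a simplified one-dimensional dynamics, that the voted perceptron (Freund and Schapire, 1999) sustains a bias that more data does not remove.

The benign half of this picture has less support than one might think. Halfspaces can be learned efficiently under random classification noise (Blum et al., 1996; Cohen, 1997), but by algorithms designed for the purpose. For the voted perceptron, the evidence is experimental (Khardon and Wachman, 2007).

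Known negative results do not settle the matter either. Long and Servedio (2010) and Manwani and Sastry (2013) defeat convex losses with random noise, using distributions on a few specially placed points. Ji et al. (2022) force logistic regression to an error of order $\sqrt\gamma$ on a well-behaved distribution, using adversarial noise of rate $\gamma$. On the uniform Boolean cube, efficient algorithms withstand even adversarial noise, with error $\gamma^{\Omega(1)}$ (Chandrasekaran et al., 2025) and indeed $O(\gamma\log^5(1/\gamma))$ (Diakonikolas et al., 2026).

We therefore ask: Does the placement of the hard cases matter? That is, how much hard case bias remains when the instances are uniform and nobody chooses which of them are hard?

**Definition 1** *Hard cases are* **scattered** *at rate $\gamma$ if each instance is hard with probability $\gamma$, independently of its features and of all other instances.*

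We construct targets for which scattered hard cases produce
$$\tau\ \ge\ \gamma^{\,7/\ln\ln(1/\gamma)}$$
for all small $\gamma$. Section 2 proves this for convex losses. Section 3 contains the main result, the same bound for the voted perceptron. We also show there that for a target of integer weight $W$, no placement makes $\tau/\gamma$ much larger than $W$, while scattering achieves $W^{1-o(1)}$.

Our targets are built from the large-weight halfspaces of Håstad (1994). De et al. (2014) obtained a rate of the same form for the sensitivity of a halfspace to its Chow parameters, that is, its correlations with the features. Their result concerns a worst-case perturbation and a real-valued function, whose sign need not be wrong. Nor do large weights by themselves defeat a vote, since every halfspace is a majority of halfspaces of polynomial weight (Goldmann et al., 1992). The difficulty is to find one instance on which most of the perceptron's iterates err.

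## 2 Convex Loss

Instances $x$ are drawn independently and uniformly from $I_d=\{-1,1\}^d$, with a constant coordinate $1$ appended. Easy instances are labeled by a halfspace $f$, and hard ones by a fair coin. Under scattering, the label $y$ differs from $f(x)$ with probability $\eta=\gamma/2$. We set $\operatorname{sgn}(0)=1$ and write $\|\cdot\|$ for the Euclidean norm.

If $X$ is a linear combination of a constant, independent signs and an independent standard normal variable, then $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives
$$\mathbb E|X|\ge\tfrac12(\mathbb EX^2)^{1/2}.\tag{1}$$

**Definition 2** *The* **weight** *of $f$ is the least $\|w^*\|_1$ over integer vectors $w^*$ with $f(x)\langle w^*,x\rangle\ge1$ for all $x$.*

The largest weight of a halfspace in $k$ variables is $V=k^{(1/2+o(1))k}$. The upper bound is due to Muroga et al. (1961), and the lower bound to Håstad (1994) and, for all $k$, Alon and Vu (1997). Throughout, $k$ is sufficiently large. Let $g(\xi)$ be a halfspace of weight $V$, attained by the vector $a^*$. Then
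$$\text{for every }a\in\mathbb R^{k+1}\text{ there is }\xi\text{ with }g(\xi)\langle a,\xi\rangle\le k^2\|a\|/V.\tag{2}$$
Otherwise, scaling $a$ to norm $(k+1)V/k^2$ and rounding it would represent $g$ with weight below $V$.

We alter $g$ above a single vertex. Let $\xi^*$ maximize $\langle a^*,\xi\rangle$ among the vertices with $g(\xi)=-1$. The affine function
$$A(\xi)=(k+1)\langle a^*,\xi-\xi^*\rangle+\langle\xi^*,\xi-\xi^*\rangle$$
vanishes at $\xi^*$ and satisfies $g(\xi)A(\xi)\ge2$ elsewhere. Take $m=4k$ new variables $p$, write $z=(\xi,p)$, and define
$$f_k(z)=\operatorname{sgn}\big(mA(\xi)+3p_1+p_2+\dots+p_m-m+3\big).$$
The other $n=d-5k$ features, denoted $\zeta$, are irrelevant to the target.

Let $E$ be the set of $p$ with $p_1=1$ and at most two coordinates equal to $-1$, so that $|E|=1+m(m-1)/2$. Then $f_k(z)=g(\xi)$, except that $f_k=+1$ when $\xi=\xi^*$ and $p\in E$. This exception has probability $\mu=2^{-5k}|E|$. The weight $W$ of $f_k$ satisfies $V\le W=O(k^2V)$.

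Put $\chi_i=\frac12\mathbb E[yp_i]$ and $\chi=\chi_1$. For $i\ge2$, exactly $m-1$ members of $E$ have $p_i=-1$. Hence
$$\chi=(1-\gamma)\mu,\qquad(1-4/m)\chi\le\chi_i\le\chi.\tag{3}$$
Thus all the $p_i$ are about equally correlated with the label, although $p_1$ must outweigh $p_2$ and $p_3$ together.

Call a convex loss $\ell\ge0$ *smooth* if it is differentiable, $\ell'(0)<0$, and $|\ell'(s)-\ell'(t)|=O(|s-t|(1+\ell(t)))$ for $|s-t|\le1$. The logistic, exponential and squared hinge losses are smooth.

**Theorem 1** *Let $\ell$ be a smooth loss or the hinge loss $\max(0,1-t)$, and let $k$ be large depending on $\ell$. Let the target be $f_k$, with $d\ge5k$ and hard cases scattered at a rate $2^{6k}/V\le\gamma\le2^{-2k}$. Then every minimizer of $\mathbb E\,\ell(y\langle w,x\rangle)$ misclassifies at least a portion $2^{-5k-1}$ of the easy instances.*

**Idea of the proof:** The noise limits the norm of the minimizer. A correct classifier of limited norm has to give the variables $p$ tiny but nonzero weights, and such weights are never optimal.

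**Proof:** By symmetry and convexity, setting the weights of $\zeta$ to zero turns a minimizer into another minimizer $v=(a,c)$, where $a$ multiplies $\xi$ and $c$ multiplies $p$. If $v$ errs at some $z$, the original minimizer errs at $(z,\zeta)$ for at least half of the $\zeta$. So suppose that $v$ is correct everywhere.

Let $C=\|c\|_1$. Correctness gives $C>0$, $|\langle a,\xi^*\rangle|\le C$, and $g(\xi)\langle a,\xi\rangle\ge C$ for $\xi\ne\xi^*$. In particular $C\le2\|a\|$. Define $a'$ by
$$\langle a',\xi\rangle=\langle a,\xi\rangle-C-\tfrac{C}{2k}\big(\langle\xi^*,\xi\rangle-k\big).$$
The last bracket equals $1$ at $\xi^*$ and lies in $[1-2k,-1]$ elsewhere. So $g(\xi)\langle a',\xi\rangle\ge C/(2k)$ for all $\xi$, and $\|a'\|\le5\|a\|$. By (2), $C\le10k^3\|a\|/V$.

Each label has probability at least $\eta$ at every instance, so (1) gives
$$\ell(0)\ge\mathbb E\,\ell(y\langle v,z\rangle)\ge\eta|\ell'(0)|\,\|v\|/2.$$
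Therefore $\|v\|=O(1/\gamma)$ and $C=O(k^32^{-6k})$.

*Smooth loss.* Optimality in $c_1$ means $\mathbb E[yp_1\ell'(y\langle v,z\rangle)]=0$. Replace $\langle v,z\rangle$ by $\langle a,\xi\rangle$ when $\xi\ne\xi^*$, and by $0$ when $\xi=\xi^*$. By smoothness this changes the expectation by $O(C)$, and the new value is $2\chi\ell'(0)$. Since $\chi\ge2^{-5k}$, this is a contradiction.

*Hinge loss.* Flipped labels have margin at most $0$. Optimality therefore gives a function $\lambda(z)\in[0,1]$, equal to $1$ where $f_k\langle v,z\rangle<1$ and to $0$ where $f_k\langle v,z\rangle>1$, such that
$$\mathbb E[\lambda f_kz]=\tfrac{\eta}{1-\eta}\,\mathbb E[f_kz].\tag{4}$$
Let $\lambda_\xi$ be the mean of $\lambda$ over $p$. Since $2C<1$, we have $\lambda_{\xi^*}=1$.

For $\xi\ne\xi^*$, put $X_\xi=g(\xi)\langle c,p\rangle$. Being a threshold function of $X_\xi$, $\lambda$ maximizes $-\mathbb E_p[\lambda X_\xi]$ among $[0,1]$-valued functions of mean $\lambda_\xi$. This maximum is concave in the mean, vanishes at $0$ and $1$, and equals $\frac12\mathbb E|X_\xi|$ at $\frac12$. By (1),
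$$-\mathbb E_p[\lambda X_\xi]\ge\min(\lambda_\xi,1-\lambda_\xi)\,C/(2\sqrt m).$$
The inner product of (4) with $(0,c)$ gives $|\sum_{\xi\ne\xi^*}\mathbb E_p[\lambda X_\xi]|\le2^{k+1}\mu C$. Hence $\sum_\xi\min(\lambda_\xi,1-\lambda_\xi)=o(1)$.

Also by (4), each coordinate of $\sum_\xi\lambda_\xi g(\xi)\xi$ is at most $2^k(\gamma+2\mu)=o(1)$ in absolute value. Round each $\lambda_\xi$ to the nearer of $0$ and $1$. The sum becomes an integer vector with entries $o(1)$, so it is zero. But it is a nonempty sum of vectors $g(\xi)\xi$, each with positive inner product with $a^*$. This is a contradiction. $\square$

## 3 Voted Perceptron

We use the algorithm of Freund and Schapire (1999), with the offset learned as the weight of the constant feature.

> **Algorithm 1** Voted Perceptron
>
> **Training.** Set $w_1\leftarrow0$. For $t=1,\dots,N$:
> $\quad\hat y_t\leftarrow\operatorname{sgn}\langle w_t,x_t\rangle$
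> $\quad w_{t+1}\leftarrow w_t+\frac12(y_t-\hat y_t)x_t$
>
> **Forecasting.** On instance $x$, output $\operatorname{sgn}\sum_{t\le N}\operatorname{sgn}\langle w_t,x\rangle$.

The averaged perceptron outputs $\operatorname{sgn}\sum_{t\le N}\langle w_t,x\rangle$ instead. We take $\tau$ to be the upper limit, as $N\to\infty$, of the portion of easy instances misclassified. Without hard cases the algorithm makes finitely many updates (Novikoff, 1962) and $\tau=0$ almost surely, so all of $\tau$ is attributable to the hard cases.

Section 3.1 bounds the harm that any placement can do. Section 3.2 shows that the irrelevant features act on the perceptron like Gaussian noise, which leads to the differential equation studied in section 3.3. Section 3.4 transfers the conclusion to the algorithm itself.

### 3.1 Upper Bound on τ

The first bound below is the standard mistake bound argument. The second combines the moment matching property of the perceptron (Gelfand et al., 2010) with Theorem 7 of De et al. (2014). That theorem states that if $f$ is a halfspace, $s$ takes values in $[-1,1]$, and $\|\mathbb E[(f-s)x]\|\le\delta$, then $\mathbb E|f-s|\le2^{-\Omega(\log^{1/3}(1/\delta))}$.

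**Proposition 2** *Let $f$ have weight $W$, and let an instance $x$ be hard with an arbitrary probability $h(x)$, where $\mathbb Eh=\gamma<1$. Almost surely, the voted perceptron has $\tau\le W\gamma/(1-\gamma)$. For small $\gamma$ it also has $\tau\le2^{-\Omega(\log^{1/3}(1/\gamma))}$.*

**Proof:** An update increases $\|w\|^2$ by at most $d+1$, so $\|w_N\|=O(\sqrt N)$. An update with a correct label raises $\langle w^*,w\rangle$ by at least $1$, and one with a flipped label lowers it by at most $W$. Labels are flipped at rate $\gamma/2$. The strong law for martingales gives
$$\limsup_N\frac1N\sum_{t\le N}\mathbb P_x(x\text{ is easy and }w_t\text{ errs on }x)\le W\gamma/2.\tag{5}$$
The vote errs only where at least half of the $w_t$ do, which proves the first bound.

Now let $s_N(x)=\frac1N\sum_{t\le N}\operatorname{sgn}\langle w_t,x\rangle$. Since $w_N/N\to0$, the same law gives $\mathbb E[(y-s_N)x]\to0$. Also $\|\mathbb E[(f-y)x]\|=\|\mathbb E[hfx]\|\le\sqrt\gamma$. The vote errs only where $|f-s_N|\ge1$, so the quoted theorem proves the second bound. $\square$

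### 3.2 The Stationary Distribution

From now on the target is $f_k$ and hard cases are scattered at a rate $\gamma\in(0,1)$. Write $w=(nv,b)$, where $b\in\mathbb Z^n$ holds the weights of $\zeta$ and $v=(a,c)$ holds the rescaled weights of $z=(\xi,p)$. Put $\sigma=\|b\|/n$. In lemmas 3 and 5, $k$ and $\gamma$ are fixed and $n\to\infty$.

**Lemma 3** *The $w_t$ form a finite irreducible Markov chain. Its stationary law $\pi$ is invariant under sign changes of the $b_i$. Under $\pi$:*

*(i) $\mathbb E\|w\|^3=O(n^3)$;*

*(ii) $\sigma\ge\eta/8$ with probability tending to $1$;*

*(iii) $\|b\|_\infty/n\to0$ in probability.*

**Proof:** By the perceptron cycling theorem (Block and Levin, 1970), the vectors reachable from $0$ by adding members $s$ of a fixed finite set, each time with $\langle w,s\rangle\le0$, form a bounded set. So there are finitely many states.

All coordinates of a state have the same parity. From $w\ne0$, the update that adds $-\operatorname{sgn}(w_i)$ to every $w_i$ has positive probability, because both labels occur at every instance. This update lowers $\|w\|_\infty$ by one. Hence $0$ is reachable from every state. The symmetry of $\pi$ follows from its uniqueness.

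Let $\Delta$ denote the change in one step, and let $M$ indicate a mistake. Every function of $w$ has mean change zero under $\pi$.

(i) Let $X=\|w\|^2$, so that $\Delta X=M(2y\langle w,x\rangle+d+1)$. Using (1),
$$\mathbb E[\Delta X\mid w]\le d+1-\gamma\|w\|/2,\qquad\mathbb E[(\Delta X)^2\mid w]\le8X+2(d+1)^2.$$
Then $\mathbb E\Delta(X^2)=0$ gives $\gamma\mathbb E\|w\|^3\le(2d+10)\mathbb E\|w\|^2+2(d+1)^2$, which implies (i).

(ii) Let $L=n^{2/3}$, $\psi(t)=2L^2(1-\cos(t/L))$, and $S=\sum_i\psi(b_i)$. We have
$$\psi(t)\le\min(t^2,4L^2),\quad(\psi')^2\le4\psi,\quad\psi''=2-\psi/L^2,\quad|\psi'''|\le2/L.$$
By Taylor's formula,
$$\Delta S=My\sum_i\psi'(b_i)\zeta_i+M\Big(n-\frac S{2L^2}\Big)+O(n/L).$$
The first term has conditional second moment at most $4S$. By (i), $\mathbb E(\Delta S)^2=O(n^2)$. Since $\mathbb E[M\mid w]\ge\eta$, we also have $\mathbb E[\Delta S\mid w]\ge\eta n/3$ whenever $S\le(\eta n/4)^2$ and $n$ is large.

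Choose a smooth nondecreasing $F$ with $F'=1$ on $[0,(\eta/8)^2]$ and $F'=0$ beyond $(\eta/4)^2$. Then
$$0=\mathbb E\,\Delta F(S/n^2)\ge\frac{\eta}{3n}\,\pi\big(S\le(\eta n/8)^2\big)-O(n^{-2}).$$
So $S>(\eta n/8)^2$ with probability $1-O(1/n)$. As $S\le\|b\|^2$, this proves (ii).

(iii) Fix $K,\alpha>0$. Let $\mathcal B$ be the event that $S>(\eta n/8)^2$, $\|w\|\le Kn$, and $|b_j|\ge\alpha n$ for some $j$. By (i) and the proof of (ii), it suffices to show that $\pi(\mathcal B)\to0$.

On $\mathcal B$, at most $K^2\sqrt n$ of the $|b_i|$ exceed $n^{3/4}$, and these contribute $O(n^{11/6})$ to $S$. The sum of $b_i\zeta_i$ over the other $i$ therefore has standard deviation between $\eta n/9$ and $Kn$. By the Berry–Esseen theorem, its distribution function is within $O(n^{-1/4})$ of a normal one. The rest of $\langle w,x\rangle-b_j\zeta_j$ is independent of this sum, and has absolute value at most $2Kn$ with probability at least $3/4$. Hence $\zeta_j$ decides $\hat y$ with probability at least some $\kappa>0$ independent of $n$.

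Since $y$ is independent of $\zeta$, for every $i$
$$\mathbb E[\Delta b_i\mid w]=-\tfrac12\operatorname{sgn}(b_i)\,\mathbb P(\zeta_i\text{ decides }\hat y\mid w).$$
Moreover, $\Delta\sum b_i^4\le4\sum b_i^3\Delta b_i+10\|b\|^2+n$. Taking expectations gives $0\le-2\kappa\alpha^3n^3\pi(\mathcal B)+O(n^2)$. $\square$

### 3.3 Dynamics in High Dimension

Lemma 3 suggests replacing $\langle b,\zeta\rangle/n$ by $\sigma G$, where $G$ is standard normal with density $\varphi$ and distribution function $\Phi$. Such reductions to a few summary statistics are standard for online learning (Biehl and Riegler, 1994; Ben Arous et al., 2022). We justify ours in lemma 5.

For $\theta=(v,\sigma)$ with $\sigma>0$, define
$$\Lambda=\mathbb E\big(\sigma G-y\langle v,z\rangle\big)_+,\qquad\varepsilon=\mathbb E\,\Phi\big(-y\langle v,z\rangle/\sigma\big),\qquad\rho=\mathbb E\,\varphi\big(\langle v,z\rangle/\sigma\big).$$
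The loss $\Lambda$ is convex, positively homogeneous and $1$-Lipschitz in $\theta$, and $\partial_\sigma\Lambda=\rho$. The mistake rate satisfies $\eta\le\varepsilon\le1$. The dynamics is
$$\dot v=-\nabla_v\Lambda=\mathbb E\big[yz\,\Phi(-y\langle v,z\rangle/\sigma)\big],\qquad\dot\sigma=-\rho+\frac{\varepsilon}{2\sigma}.\tag{6}$$

Because of the last term, (6) is not the gradient flow of $\Lambda$, and we do not know whether its solutions converge. We show that they eventually weigh $p_1$ below $p_2$ and $p_3$ together, whether they converge or not.

**Lemma 4** *Let $k$ be large and $3k^3/V\le\gamma<1$. Put $R=3/\gamma$ and*
$$\mathcal A=\big\{\theta:\ \|\theta\|\le R,\ \ \sigma\ge1/k,\ \ c_2+c_3-c_1\ge\chi\sigma/(2k)\big\}.$$
*For every $K\ge R$, solutions of (6) that start in $\mathcal K=\{\|\theta\|\le K,\ \sigma\ge\eta/8\}$ stay in $\mathcal K$, and all of them lie in $\mathcal A$ after a common finite time.*

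**Proof:** Below, "eventually" means at all times after some time that is uniform over $\mathcal K$.

*Step 1: the norm is limited and $\sigma$ is not small.* By homogeneity and (1),
$$\tfrac{d}{dt}\|\theta\|^2=\varepsilon-2\Lambda\le1-\gamma\|\theta\|/2.\tag{7}$$
Also $\dot\sigma>0$ at $\sigma=\eta/8$. So solutions stay in $\mathcal K$, and eventually $\|\theta\|\le R$.

The event $\sigma G>y\langle v,z\rangle$ has probability $\varepsilon$, and the mean of $G$ given this event is $\rho/\varepsilon$. Jensen's inequality gives $e^{s\rho/\varepsilon}\le e^{s^2/2}/\varepsilon$ for all $s$. Hence
$$\rho/\varepsilon\le\sqrt{2\ln(1/\varepsilon)}\le\sqrt{2\ln V}\le k/4.$$
Thus $\dot\sigma\ge\eta k/4$ whenever $\sigma\le1/k$, and eventually $\sigma\ge1/k$.

*Step 2: mistakes are much more frequent than hard cases.* By (2) and step 1, eventually there is at each moment a vertex $\xi$ with
$$g(\xi)\langle a,\xi\rangle\le k^2R/V\le1/k\le\sigma.$$
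At least a portion $0.4$ of the $p$ satisfy both $g(\xi)\langle c,p\rangle\le0$ and $p\notin E$. For these, $y=g(\xi)$ with probability at least $1/2$. Both $\Phi(-1)$ and $\mathbb E(G-1)_+$ exceed $0.08$. With $\varepsilon_0=2^{-k-6}$, we get
$$\varepsilon\ge\varepsilon_0,\qquad\Lambda\ge\varepsilon_0\sigma.\tag{8}$$

*Step 3: $\sigma$ is much smaller than $R$.* We adapt the last-iterate argument of Shamir and Zhang (2013). For $s<t$, convexity gives
$$\tfrac{d}{dt}\tfrac12\|\theta(t)-\theta(s)\|^2\le\Lambda(s)-\Lambda(t)+\tfrac12.$$
So the average of $\Lambda$ over $[s,t]$ is at most $\Lambda(s)+\frac12$. Fix a late time $t$, and let $H(T)$ be the average of $\Lambda$ over $[t-T,t]$. Then
$$H'(T)=\frac{\Lambda(t-T)-H(T)}{T}\ge-\frac1{2T}.$$
Integrating the identity in (7) gives $H(R^2)\le1$, and therefore $H(1)\le1+\ln R$. Since $|\dot\Lambda|\le\|\dot\theta\|\le1+k/2$ and $R\le V$, we obtain $\Lambda(t)\le2+\ln V+k/2\le k^2$. By (8), eventually
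$$\sigma\le B:=k^2/\varepsilon_0.$$

Let $T_0=4B^2/\varepsilon_0=2^{3k}k^{O(1)}$. Since $\rho=\varepsilon/(2\sigma)-\dot\sigma$, over every late window of length $T_0$
$$\int\rho\,dt\ \ge\ \frac{T_0\varepsilon_0}{2B}-B=B.\tag{9}$$

*Step 4: the weights $c_i$ become small.* Put $u_i=c_i/\sigma$ and $Z_i=(\langle v,z\rangle-c_ip_i)/\sigma$. Averaging over $p_i$ gives
$$\dot c_i=\chi_i-J_i,\qquad J_i=\tfrac12\,\mathbb E\!\int_{Z_i-u_i}^{Z_i+u_i}\!\varphi,\qquad\rho=\tfrac12\,\mathbb E\big[\varphi(Z_i-u_i)+\varphi(Z_i+u_i)\big].\tag{10}$$
Since $J_i$ has the sign of $c_i$, the value $|c_i|$ grows at rate at most $\chi$.

If $|s'-s|\le1/k$, then $\varphi(s')\ge\frac14(\varphi(s)-e^{-k^2/2})$, as one checks separately for $|s|\le k$ and $|s|>k$. Applying this near both ends of the integral in (10) yields
$$|J_i|\ge\tfrac r4\big(\rho-e^{-k^2/2}\big)\qquad\text{for }0<r\le\min(|u_i|,1/k).$$

Let $\beta=10\chi T_0$, which is at most $2^{-2k}k^{O(1)}$. Suppose that $|c_i|\ge\beta$ throughout a late window of length $T_0$. Taking $r=\beta/B$ and using (9), we see that $|c_i|$ falls over that window by at least
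$$\frac{\beta}{4B}\big(B-T_0e^{-k^2/2}\big)-\chi T_0\ \ge\ \chi T_0.$$
In any other window, $|c_i|$ ends at most at $\beta+\chi T_0$. So eventually $|c_i|\le12\chi T_0$. Since $\chi^2T_0^3\le2^{-k}k^{O(1)}$, it follows that
$$|u_i|^3\le(12k\chi T_0)^3\le\chi/10.\tag{11}$$

*Step 5: small weights follow the correlations.* By (10), $\rho u_i$ is the trapezoid rule approximation to $J_i$. As $|\varphi''|\le1$, we have $|J_i-\rho u_i|\le|u_i|^3$. From (6) and (10),
$$\dot u_i=\frac{\chi_i-(J_i-\rho u_i)}{\sigma}-\frac{\varepsilon}{2\sigma^2}\,u_i.$$
Let $D=u_2+u_3-u_1$. By (3) and (11), eventually
$$\dot D\ \ge\ \frac1{2\sigma}\Big(\chi-\frac{\varepsilon D}{\sigma}\Big).$$
Whenever $D\le\chi/(2k)$, the right side is at least $\chi/(4B)$. Hence eventually $D\ge\chi/(2k)$. $\square$

### 3.4 Lower Bound on τ for Voted Perceptron Under Exact Dynamics

**Lemma 5** *Under the assumptions of lemma 4, the distance from $\theta$ to $\mathcal A$ tends to $0$ in $\pi$-probability as $n\to\infty$.*

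**Proof:** Fix $K\ge R$, let $T$ be the time given by lemma 4, and start the chain from $\pi$. By lemma 3, it starts in $\mathcal K$ with probability $1-O(K^{-3})-o(1)$.

Let $\mathcal K'=\{\|\theta\|\le2K,\ \sigma\ge\eta/16\}$. In the coordinates $(v,\sigma^2)$, the vector field of (6) is $(-\nabla_v\Lambda,\ \varepsilon-2\sigma\rho)$, which is Lipschitz on $\mathcal K'$. One step of the algorithm gives
$$n\,\Delta v=Myz,\qquad n\,\Delta(\sigma^2)=M+(y-\hat y)\langle b,\zeta\rangle/n.$$
On $\mathcal K'$ these quantities have bounded conditional second moments.

If $\langle b,\zeta\rangle/n$ were distributed as $\sigma G$, their conditional means would equal the vector field exactly. Let $e(w)$ be the actual difference. It is bounded on $\mathcal K'$. It also tends to $0$ there uniformly as $\|b\|_\infty/n\to0$, by the Berry–Esseen theorem and the bounded variance of $\langle b,\zeta\rangle/n$. Every $w_t$ has law $\pi$, so lemma 3(iii) gives
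$$\frac1n\sum_{t\le nT}\mathbb E\big[\|e(w_t)\|\,;\ \theta_t\in\mathcal K'\big]\to0.$$

Run the chain for $\lfloor nT\rfloor$ steps, stopping if it leaves $\mathcal K'$. The martingale part of $(v,\sigma^2)$ has variance $O(1/n)$, so by Doob's inequality its maximum tends to $0$ in probability. On the event that the chain starts in $\mathcal K$, Gronwall's inequality now shows that, with probability tending to $1$, it stays within $o(1)$ of the solution of (6) from the same starting point. In particular it is not stopped, and it ends within $o(1)$ of $\mathcal A$. The final state has law $\pi$. Letting $K\to\infty$ completes the proof. $\square$

**Theorem 6** *Let $k$ be large, let the target be $f_k$, and let hard cases be scattered at any rate $3k^3/V\le\gamma<1$. For every sufficiently large $d$, there is a subcube of $I_d$ of measure $2^{-5k}$ that the voted perceptron almost surely misclassifies entirely, for all large $N$. In particular $\tau\ge2^{-5k}$. The same holds for the averaged perceptron.*

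**Proof:** Consider two points with $\xi=\xi^*$. In $z^+$, the only negative coordinates of $p$ are $p_2$ and $p_3$. In $z^-$, the only one is $p_1$. Then $f_k(z^+)=+1$ and $f_k(z^-)=-1$, whereas on $\mathcal A$
$$\langle v,z^-\rangle-\langle v,z^+\rangle=2(c_2+c_3-c_1)\ge\chi/k^2.\tag{12}$$

By the ergodic theorem, the share of the $w_t$ that vote $+1$ on $x=(z,\zeta)$ converges almost surely to $\pi(\langle w,x\rangle\ge0)$. By the symmetry of $\pi$, this limit depends only on $z$; call it $P(z)$. We may therefore average over $\zeta$. Lemma 3 and the Berry–Esseen theorem then give
$$P(z^-)-P(z^+)=\mathbb E_\pi\big[\Phi(\langle v,z^-\rangle/\sigma)-\Phi(\langle v,z^+\rangle/\sigma)\,;\ \sigma\ge\eta/8\big]+o(1).$$
The integrand is bounded and continuous, and by (12) it is positive on the compact set $\mathcal A$. By lemma 5, $P(z^-)>P(z^+)$ for large $n$. Thus $P(z^+)<\frac12$ or $P(z^-)>\frac12$, and the vote is eventually wrong on the whole subcube $z=z^+$ or on the whole subcube $z=z^-$.

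The averaged weights converge to $\mathbb E_\pi w$, whose $b$ part is zero by symmetry. Lemma 3(i) makes $v$ uniformly integrable, so lemma 5 and (12) give $\langle\mathbb E_\pi v,z^-\rangle>\langle\mathbb E_\pi v,z^+\rangle$ for large $n$. Hence the score of $z^+$ is negative or the score of $z^-$ is positive. $\square$

Since $3k^3/V\to0$, the theorem applies to every noise rate in $(0,1)$.

**Corollary 7** *(a) For every sufficiently small $\gamma$ there is a halfspace for which, in all sufficiently high dimensions, hard cases scattered at rate $\gamma$ cause $\tau\ge\gamma^{7/\ln\ln(1/\gamma)}$. This holds for the voted perceptron, the averaged perceptron, and each loss in theorem 1.*

*(b) Let $W$ be the weight of $f_k$. With scattered hard cases, the voted perceptron has $\tau=0$ for $\gamma<2^{-5k-1}/W=W^{-1-o(1)}$. At $\gamma=3k^3/V=W^{-1+o(1)}$, in all sufficiently high dimensions, it has $\tau\ge W^{1-o(1)}\gamma$.*

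**Proof:** (a) Take the least large $k$ with $2^{6k}/V\le\gamma$. Then $k=(2+o(1))\ln(1/\gamma)/\ln\ln(1/\gamma)$, so $\gamma\le2^{-2k}$ and theorems 1 and 6 both apply. The claim follows from $10\ln2<7$.

(b) By (5), the limiting share of wrong votes at any $z$ is at most $2^{5k}W\gamma/(2(1-\gamma))$, which is below $\frac12$ in the first case. The second case is theorem 6, since $2^{5k}=W^{o(1)}$. $\square$

## 4 Discussion

The voted perceptron needs no adversarial placement of hard cases to sustain a hard case bias. For a worst-case target of weight $W$, proposition 2 and corollary 7(b) show that scattering amplifies a small noise rate as much as any placement can, up to a factor $W^{o(1)}$. The fault lies with the algorithm, since the same data can be learned efficiently to any accuracy (Blum et al., 1996).

The proof also explains the failure. A minute amount of noise keeps the weights too small to separate the data, so the perceptron errs far more often than the annotator does. These mistakes continually wear down the weights of features that matter only rarely. Those weights come to reflect correlation with the label rather than the feature's role in the target. Nearly all iterates share the distortion, so voting does not remove it.

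This bears on the proposal to add annotators and discard the instances on which they disagree (Beigman and Beigman Klebanov, 2009). With $j$ annotators flipping independent fair coins, the surviving hard cases are still scattered, at a rate of at least $2^{1-j}\gamma$. One might expect $O(\log(1/\tau))$ annotators to guarantee a bias below $\tau$. By theorem 6, for fixed $\gamma$ the voted perceptron needs $\Omega(\log(1/\tau)\log\log(1/\tau))$ of them in the worst case.

Our results are asymptotic. They concern a specially built target and a single pass over fresh instances, and theorem 6 gives no explicit bound on the number of irrelevant features it needs. We also do not close the gap, as a function of $\gamma$ alone, between corollary 7(a) and the second bound of proposition 2. How large the effect is on annotated corpora is an empirical question, but evidence that annotators' errors are unsystematic does not suffice to rule it out.
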